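\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Choice of direction in a directed ERGM]{On the spontaneous choice of direction in a directed exponential random graph model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study directed exponential random graphs on $n$ nodes, with a fixed number of edges, in which outward and inward $p$-stars have the same weight. The model is invariant under reversal of all edges. We ask whether a typical graph shares this symmetry, in the sense that its out-degrees and in-degrees are distributed alike. We answer this at the critical edge density, when the star parameter exceeds its critical value by a small relative amount $\eps$ (taking $n$ to be a multiple of $2p$ when $\eps$ depends on $n$). For $2\le p\le5$ the symmetry breaks at $\eps\sim\tau_pn^{-1/2}$, with $\tau_p$ explicit, and is still broken at small fixed $\eps$. For $p\ge7$ it does not break. For $p=6$ it breaks at $\eps\sim\tau_6n^{-1/2}$ and is restored at $\eps\sim(50\log n/(7n))^{1/3}$, so that this broken phase cannot be seen in the limiting free energy.
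\end{abstract}

\maketitle

\section{Introduction}

In a directed network, some nodes send more links than others and some receive more. Exponential random graph models (ERGMs) have been used to describe both effects since Holland and Leinhardt~\cite{HL}, and the usual statistics for them are the numbers of outward and inward stars; see Wasserman and Pattison~\cite{WP}. If the in-degrees of a network are far more dispersed than its out-degrees, one is tempted to conclude that inward stars have the larger parameter. We will see that such networks also arise when the two parameters are equal.

Chatterjee and Diaconis~\cite{CD} found the free energy of dense undirected ERGMs, and Radin and Yin~\cite{RY} found a curve of first order transitions ending at a critical point. Aristoff and Zhu~\cite{AZ} solved the directed model with edges and outward $p$-stars, including the scaling of its variances on that curve and at its endpoint. In~\cite{AZ2} they fixed the edge density, and showed that the curve opens into a region where the nodes split into two classes of different out-degree. Both papers rely on the fact that the weight of a graph depends only on the row sums of its adjacency matrix.

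Undirected models with fixed edge density were studied by Kenyon and Yin~\cite{KY} and Zhu~\cite{Zhu}. Fang, Liu and Wang~\cite{FLW} recently determined the uniform region for $2$-stars. A different symmetry, complementation, is broken in part of the constrained undirected $2$-star model~\cite{KRRS,RS}. These structural results concern fixed parameters and the order $n^2$ of the logarithm of the normalization constant. Finer results at critical points describe the edge count of unconstrained undirected models; see Mukherjee and Xu~\cite{MX}, Liu et al.~\cite{LSSX} and Miao and Zhao~\cite{MZ}.

We add inward stars to the model of Aristoff and Zhu, with the same weight as outward stars, and ask whether the graph then chooses a direction by itself. We know of no earlier work on this question. Near the critical point the answer depends on the size of the stars, and for $6$-stars it cannot be read from the terms of order $n^2$.

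For $p=2$ we treat every edge density and every fixed positive star parameter. For $p\ge3$ we determine the uniform region in general, but we decide the question of symmetry only at the critical density and near the critical parameter.

\subsection{The model}
Fix an integer $p\ge2$, a density $\rho\in(0,1)$ and $\beta>0$. As in~\cite{AZ}, a directed graph is an $n\times n$ matrix $X$ of zeros and ones, so loops are allowed. Its normalized degrees and star densities are
\[
r_i=\frac1n\sum_jX_{ij},\quad c_j=\frac1n\sum_iX_{ij},\quad
s_+(X)=\frac1n\sum_ir_i^p,\quad s_-(X)=\frac1n\sum_jc_j^p .
\]
On the graphs with exactly $\lfloor\rho n^2\rfloor$ edges, let
\begin{equation}\label{model}
\mathbb P_n(X)=Z_n^{-1}\exp\left[n^2\beta\,(s_+(X)+s_-(X))\right].
\end{equation}
The free energy is $\psi=\lim n^{-2}\log Z_n$. Put $v=\rho(1-\rho)$ and
\[
u_i=\frac{r_i-\rho}{\sqrt v},\qquad w_j=\frac{c_j-\rho}{\sqrt v},\qquad
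A=\frac1n\sum_iu_i^2,\qquad B=\frac1n\sum_jw_j^2 .
\]
Reversing all edges preserves $\mathbb P_n$ and exchanges the degree variances $A$ and $B$. We call the model \emph{symmetric} if $|A-B|/(A+B)\to0$ in probability, and say that the symmetry is \emph{broken} if this ratio has a positive limit. The critical density and parameter of~\cite{AZ,AZ2} are
\[
\rho_c=\frac{p-1}{p},\qquad \beta_c=\frac{p^{p-1}}{(p-1)^p},
\]
and we write $\beta=\beta_c(1+\eps)$.

\subsection{Competing orders}\label{competing}
Let $\rho=\rho_c$ and let $\eps>0$ be small. The out-degrees and the in-degrees would each gain free energy by splitting into two classes, but it costs entropy for both to split at once. We will show that the total gain is, to leading order,
\begin{equation}\label{landau}
\frac\eps2(A+B)-\frac p{24}(A+B)^2+\frac{p-6}{12}AB .
\end{equation}
This favors $AB=0$ when $p<6$ and $A=B$ when $p>6$. In the Landau theory of two coupled order parameters, these alternatives are called bicritical and tetracritical~\cite{LF,KNF}.

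For $p=6$, the expression~\eqref{landau} is maximal on the whole segment $A+B=\eps$, and two smaller effects compete. The next term of the expansion is $\frac7{150}\eps AB$, which adds $\frac7{600}n^2\eps^3$ to the logarithmic weight of the symmetric state. On the other hand, degrees that have not split fluctuate more widely than degrees that have. This adds $\frac n2\log(\eps\sqrt n)$ to the logarithmic weight of the broken state. Selection by fluctuations of this kind is known as order by disorder~\cite{VBCC}. The two effects balance at
\[
\eps_n^*=\left(\frac{50\log n}{7n}\right)^{1/3}.
\]

\subsection{Phases near the critical point}
Theorems~\ref{fixed}, \ref{window} and~\ref{beyond} establish the following picture at $\rho=\rho_c$. Here $\delta>0$ is fixed, and $\eps\to0$ in the first four rows.
\[
\begin{array}{l|ccc}
 &2\le p\le5&p=6&p\ge7\\ \hline
\eps\sqrt n\to\tau\le\tau_p&\text{symmetric}&\text{symmetric}&\text{symmetric}\\
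\eps\sqrt n\to\tau>\tau_p&\text{broken}&\text{broken}&(\tau_p=\infty)\\
n^{-1/2}\ll\eps\le(1-\delta)\eps_n^*&\text{broken}&\text{broken}&\text{symmetric}\\
\eps\ge(1+\delta)\eps_n^*&\text{broken}&\text{symmetric}&\text{symmetric}\\
\eps>0\text{ small and fixed}&\text{broken}&\text{symmetric}&\text{symmetric}
\end{array}
\]

Section~\ref{RESULTS} contains the precise statements. Section~\ref{ESTIMATES} collects the estimates that replace the independence of rows used in~\cite{AZ}. The proofs are given in Section~\ref{PROOFS}.

\section{Notation and results}\label{RESULTS}

For $x\in[0,1]$ let
\[
h(x)=-x\log x-(1-x)\log(1-x),\qquad f(x)=\beta x^p+h(x),
\]
and let $\hat f$ be the least concave majorant of $f$. We use the following description of the phase transition curve.

\begin{theorem}[Radin and Yin~\cite{RY}; see {\cite[Section 2]{AZ}}]\label{curve}
If $\beta\le\beta_c$, then $\ell(x)=\beta_1x+f(x)$ has a unique maximizer for every $\beta_1\in\mathbb R$. If $\beta>\beta_c$, the same is true except for one value of $\beta_1$, at which there are exactly two maximizers, $0<x_1<\rho_c<x_2<1$.
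\end{theorem}

Thus $f(\rho)<\hat f(\rho)$ exactly in the region $U=\{\beta>\beta_c,\ x_1<\rho<x_2\}$ of~\cite{AZ2}. In $U$ we put $A_*=(x_2-\rho)(\rho-x_1)/v$.

We write $(Y_n,Y_n')\rightsquigarrow[y,y']$ if the pair converges in distribution to $\frac12\delta_{(y,y')}+\frac12\delta_{(y',y)}$. Our pairs are exchangeable, so this just says that their distance from $\{(y,y'),(y',y)\}$ tends to zero in probability. Spaces of measures carry the weak topology.

The first two results are for fixed parameters.

\begin{theorem}\label{uniform}
Fix $\rho\in(0,1)$ and $\beta>0$.

(i) For every $p\ge2$, $(A,B)\to(0,0)$ in probability if and only if $(\rho,\beta)\notin U$.

(ii) If $p=2$ and $(\rho,\beta)\in U$, then $(A,B)\rightsquigarrow[A_*,0]$ and $\psi=\beta\rho^2+\hat f(\rho)$.
\end{theorem}

\begin{theorem}\label{fixed}
Let $\rho=\rho_c$. There is $\eps_0=\eps_0(p)>0$ such that the following holds for each fixed $\eps\in(0,\eps_0)$.

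(i) If $p\le5$, then $(A,B)\rightsquigarrow[A_*,0]$ and $\psi=\beta\rho^p+\hat f(\rho)$.

(ii) If $p\ge6$, then the empirical laws of $(u_i)$ and $(w_j)$ converge in probability to the same two-point law. Its variance is $6\eps/(p+6)+o(\eps)$ as $\eps\to0$.
\end{theorem}

To describe the critical window, define for $\theta\in\mathbb R$ the probability measure
\[
\nu_\theta(d\xi)=\exp\left(\frac\theta2\xi^2-\frac p{24}\xi^4-L(\theta)\right)d\xi
\]
on $\mathbb R$, and let $M(\theta)=2L'(\theta)$ be its variance. Such laws are familiar from the Curie--Weiss model~\cite{EN}. The scaled degree variances will solve
\begin{equation}\label{system}
a=M(\tau-b),\qquad b=M(\tau-a).
\end{equation}

\begin{theorem}\label{solutions}
For every $\tau\in\mathbb R$, the system~\eqref{system} has exactly one solution with $a=b$.

(i) If $p\ge7$, it has no other solution.

(ii) If $p\le6$, there is a unique $\theta_p$ with $M'(\theta_p)=1$, and $\tau_p:=\theta_p+M(\theta_p)$ is positive. For $\tau\le\tau_p$ there is no other solution. For $\tau>\tau_p$ there is exactly one solution with $a>b$. It is continuous in $\tau$, and $a-b\to0$ as $\tau\downarrow\tau_p$.
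\end{theorem}

Numerically, $\tau_2\approx1.57$ and $\tau_6\approx5.20$. In the next two theorems, the condition on $n$ makes the edge density exactly critical and avoids rounding.

\begin{theorem}\label{window}
Let $\rho=\rho_c$, let $n\to\infty$ through multiples of $2p$, and suppose $\eps\sqrt n\to\tau\in\mathbb R$. Let $(a,b)$ be the solution of~\eqref{system} with $a>b$ if $p\le6$ and $\tau>\tau_p$, and the solution with $a=b$ otherwise. Then
\[
\sqrt n\,(A,B)\rightsquigarrow[a,b],\qquad
\Big(\frac1n\sum_i\delta_{n^{1/4}u_i},\ \frac1n\sum_j\delta_{n^{1/4}w_j}\Big)\rightsquigarrow[\nu_{\tau-b},\nu_{\tau-a}],
\]
and
\begin{align*}
\log Z_n={}&n^2\big(2\beta\rho^p+h(\rho)\big)+\frac n2\log n\\
&+n\Big(L(\tau-a)+L(\tau-b)+\frac{ab}2-\log2\pi\Big)+o(n).
\end{align*}
\end{theorem}

For outward stars alone, the critical variance constant in~\cite[Theorem 4]{AZ} equals $vM(0)$. Theorem~\ref{window} shows that inward stars matter already at $\tau=0$, where the scaled variance of the out-degrees drops to $vM(-a)$.

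Our last result covers the range between the window and fixed $\eps$.

\begin{theorem}\label{beyond}
Let $\rho=\rho_c$, let $n\to\infty$ through multiples of $2p$, and suppose $\eps\to0$ and $\eps\sqrt n\to\infty$.

(i) If $p\le5$, then $\eps^{-1}(A,B)\rightsquigarrow[\frac6p,0]$.

(ii) If $p\ge7$, then $\eps^{-1}(A,B)\rightsquigarrow[\frac6{p+6},\frac6{p+6}]$.

(iii) If $p=6$, then
\[
\eps^{-1}(A,B)\rightsquigarrow
\begin{cases}
[1,0]&\text{if }\ \limsup n\eps^3/\log n<50/7,\\
[\frac12,\frac12]&\text{if }\ \liminf n\eps^3/\log n>50/7.
\end{cases}
\]
\end{theorem}

\begin{remark}
The two transitions for $p=6$ are of different kinds. The limit of $|A-B|/(A+B)$ leaves $0$ continuously at $\tau_6$, while at $\eps_n^*$ it jumps from $1$ to $0$. We make no claim when $n\eps^3/\log n\to50/7$.
\end{remark}

\section{Key Estimates}\label{ESTIMATES}

A \emph{kernel} is a measurable function $W$ on a product of two probability spaces, with values in $[0,1]$ and mean $\av W=\rho$. Its \emph{margins} $r$ and $c$ are its averages over the second and the first variable. They are independent random variables. We define $u,w$ from them as before, and set $A=\av{u^2}$, $B=\av{w^2}$. Matrices are kernels with respect to uniform measures. Let
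\begin{align*}
\mathcal E(W)&=\beta\av{r^p}+\beta\av{c^p}+\av{h(W)},\\
D(W)&=\av{h(r)}+\av{h(c)}-h(\rho)-\av{h(W)},\\
\lambda(u)&=f(\rho+\sqrt v\,u)-f(\rho)-f'(\rho)\sqrt v\,u .
\end{align*}
Since $u$ and $w$ are centered,
\begin{equation}\label{split}
\mathcal E(W)=2\beta\rho^p+h(\rho)+\av{\lambda(u)}+\av{\lambda(w)}-D(W).
\end{equation}
For centered $u,w$ on finite spaces, let $D(u,w)$ be the minimum of $D(W)$ over kernels with these margins, or $+\infty$ if there is none. Put
\[
\Phi(u,w)=\av{\lambda(u)}+\av{\lambda(w)}-D(u,w).
\]
All the interaction between the two directions is in $D$. Below, constants $C$ and those implied by $O(\cdot)$ may depend on $p$ and $\rho$, and on a constant $K$ where one has been fixed.

For fixed parameters a variational formula is enough. For independent $r,c$ with laws $\mu,\mu'$ on $[0,1]$, write $T(r,c)=z+\beta p(r^{p-1}+c^{p-1})$ and
\[
F(\mu,\mu')=\min_{z\in\mathbb R}\big\langle\log(1+e^{T(r,c)})-z\rho-\beta(p-1)(r^p+c^p)\big\rangle .
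\]
Let $\sigma(x)=e^x/(1+e^x)$.

\begin{proposition}\label{variational}
Fix $\rho\in(0,1)$ and $\beta>0$. Then $\psi=\max F=\max_W\mathcal E(W)$, and the pair of empirical laws of $(r_i)$ and $(c_j)$ approaches the set of maximizers of $F$ in probability. At a maximizer, with $z$ the minimizing value, $W=\sigma(T(r,c))$ is a kernel with margins $r,c$ and $\mathcal E(W)=\psi$. Moreover $\mu$ is supported on the maximizers of
\[
\tilde\ell(x)=\int\log(1+e^{T(x,c)})\,\mu'(dc)-\beta(p-1)x^p,
\]
and the same holds with $\mu$ and $\mu'$ exchanged.
\end{proposition}

Near the critical point we must count graphs with given degrees to within $e^{o(n)}$. The formulas of Canfield, Greenhill and McKay~\cite{CGM} and Barvinok and Hartigan~\cite{BH} are more precise than this, but they restrict the degrees, and we need an estimate for all degree sequences.

\begin{proposition}\label{count}
Fix $\rho$. Let $r,c$ be the normalized degrees of a graph with exactly $\rho n^2$ edges, and let $N$ be the number of graphs with these degrees. Put $H=\av{h(r)}+\av{h(c)}-h(\rho)-D(u,w)$. Uniformly in $r,c$,
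\[
\log N=n^2H-n\log(2\pi vn)+o\big(n+n^2(A+B)^4\big).
\]
\end{proposition}

Next we expand $D$ to sixth order. The leading term $AB/2$ is visible in the formula of~\cite{CGM} for nearly constant degrees. The lower bound in (i) needs no pointwise assumption.

\begin{proposition}\label{interaction}
Every kernel has $D(W)\ge0$. For small $\eta>0$ the following hold.

(i) If $\av{u^4}+\av{w^4}\le\eta^4$, then
\[
D(u,w)\ge\tfrac12AB(1+A+B)-\tfrac13\av{u^3}\av{w^3}-C\eta^7 .
\]

(ii) If $|u|,|w|\le\eta$ everywhere, then
\[
D(u,w)\le\tfrac12\big(AB+\av{u^4}B+A\av{w^4}\big)+\tfrac23\av{u^3}\av{w^3}+C\eta^7 .
\]
\end{proposition}

Now let $\rho=\rho_c$ and $q=(p-1)^{-1/2}$. Then $\lambda(0)=\lambda'(0)=0$ and
\[
\lambda''(u)=(1+\eps)(1+qu)^{p-2}-\frac1{(1+qu)(1-u/q)},\qquad -1/q<u<q .
\]
Hence, with constants $k_j$ depending only on $p$,
\begin{equation}\label{taylor}
\lambda(u)=\frac\eps2u^2-\frac p{24}u^4+k_3\eps u^3+k_4\eps u^4-k_5u^5-k_6u^6+O(|\eps||u|^5+|u|^7).
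\end{equation}
The inequality of arithmetic and geometric means gives $(1+qu)^{p-1}(1-u/q)<1$ for $u\ne0$, so $\lambda$ is strictly concave at $\eps=0$. Together with~\eqref{taylor}, this gives $\gamma_0>0$ such that
\begin{equation}\label{global}
\lambda(u)\le C|\eps|u^2-\gamma_0u^4\qquad\text{on }[-1/q,q].
\end{equation}
Define
\begin{align*}
t(A)&=\frac{12}p(k_3\eps-2k_5A),\\
g(A)&=\frac\eps2A-\frac p{24}A^2+k_4\eps A^2-k_6A^3+\frac6pA(k_3\eps-2k_5A)^2,\\
G(A,B)&=g(A)+g(B)-\tfrac12AB(1+A+B).
\end{align*}
Thus $G$ is a cubic polynomial in $(A,B,\eps)$ whose quadratic part is~\eqref{landau}.

For $p=6$, setting $z=qu$, we have $1/((1+z)(1-5z))=1+4z+21z^2+104z^3+521z^4+\cdots$. Therefore
\[
\lambda''(u)=\eps(1+z)^4-15z^2-100z^3-520z^4+O(z^5),
\]
and $k_3=2q/3$, $k_4=1/10$, $k_5=q$, $k_6=52/75$. With $S=A+B$, this gives
\begin{equation}\label{six}
\begin{split}
g(A)&=\frac\eps2A-\frac14A^2+\frac4{45}\eps^2A-\frac{13}{30}\eps A^2+\frac8{75}A^3,\\
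G(A,B)&=g(S)+AB\Big(\frac{13}{15}\eps-\frac{41}{50}S\Big).
\end{split}
\end{equation}
At $S=\eps$ the last bracket equals $7\eps/150$.

\begin{proposition}\label{expansion}
Let $\rho=\rho_c$ and fix $K,\delta>0$. There is $\gamma>0$ such that the following hold for all small $\eps>0$.

(i) If $\av{u^4}+\av{w^4}\le K\eps^2$, then
\[
\Phi(u,w)\le G(A,B)+\delta\eps^3-\gamma\av{(u^2-A)^2}-\gamma\av{(w^2-B)^2}.
\]

(ii) If $|u|,|w|\le K\sqrt\eps$ everywhere, then
\[
\Phi(u,w)\ge G(A,B)-C\eps^{7/2}-C\av{(u^2-t(A)u-A)^2}-C\av{(w^2-t(B)w-B)^2}.
\]
\end{proposition}

\section{Proofs}\label{PROOFS}

We begin with the estimates of Section~\ref{ESTIMATES}. We use repeatedly that
\begin{equation}\label{young}
h(x)+yx\le\log(1+e^y),\quad\text{with equality if and only if }x=\sigma(y).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{variational}]
The minimizing $z$ is unique and is bounded uniformly in $\mu,\mu'$. Hence $F$ is jointly continuous in $(\mu,\mu',\rho,\beta)$. Let $F_n$ denote $F$ with $\rho$ replaced by $\rho_n=\lfloor\rho n^2\rfloor/n^2$. Take $x,y\in[0,1]^n$, with empirical laws $\mu,\mu'$ and minimizing value $z$, and set
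\[
\mathcal T(X)=\sum_{i,j}\big[T(x_i,y_j)X_{ij}-z\rho_n-\beta(p-1)(x_i^p+y_j^p)\big].
\]
The sum of $e^{\mathcal T}$ over all $0$--$1$ matrices is $e^{n^2F_n(\mu,\mu')}$. If $X$ has $\rho_nn^2$ edges, convexity of $x^p$ gives $\mathcal T(X)\le n^2\beta(s_++s_-)$, with equality when $(r,c)=(x,y)$. So the graphs with degrees $(x,y)$ contribute at most $e^{n^2F_n(\mu,\mu')}$ to $Z_n$.

Under the product measure proportional to $e^{\mathcal T}$, the mean number of edges is $\rho_nn^2$, and the edge probabilities are bounded away from $0$ and $1$. The local limit theorem then gives $Z_n\ge e^{n^2F_n(\mu,\mu')-O(\log n)}$. There are at most $(n+1)^{2n}$ degree sequences. By compactness, $\psi=\max F$ and the empirical laws concentrate at the maximizers.

For a kernel whose margins have laws $\mu,\mu'$, averaging~\eqref{young} with $x=W$ and $y=T(r,c)$ gives $\mathcal E(W)\le F(\mu,\mu')$. Now let $(\mu,\mu')$ maximize $F$. The derivative of $F((1-s)\mu+s\delta_x,\mu')$ at $s=0$ is $\tilde\ell(x)-\int\tilde\ell\,d\mu$. It is nonpositive for every $x$, so $\mu$ is supported on the maximizers of $\tilde\ell$. Since
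\begin{equation}\label{EL}
\tilde\ell'(x)=\beta p(p-1)x^{p-2}\Big(\int\sigma(T(x,c))\,\mu'(dc)-x\Big),
\end{equation}
these lie in $(0,1)$ and are zeros of the bracket. The same holds for $\mu'$. Thus $\sigma(T(r,c))$ has margins $r,c$, and it gives equality in~\eqref{young}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{count}]
Let $W$ maximize $\av{h(W)}$ among matrices with entries in $[0,1]$ and margins $r,c$, so that $H=\av{h(W)}$. Put $b_n(x)=\binom n{nx}e^{-nh(x)}$. Gurvits's inequality (\cite[Theorem 5.1]{Gurvits}, in the form given in \cite[Theorem 2.9]{BLP}) states that
\[
N\ge\prod_{i=2}^nb_n(r_i)\prod_{j=1}^nb_n(c_j)\,
\inf_{x_i,y_j>0}\frac{\prod_{i,j}(1+x_iy_j)}{\prod_ix_i^{nr_i}\prod_jy_j^{nc_j}} .
\]
By~\eqref{young} the infimum is at least $e^{n^2H}$. Also $1/(C\sqrt n)\le b_n\le1$.

For the upper bound we follow the maximum entropy method of Barvinok~\cite{Barvinok}. Let $\mathbb P_W$ be the law of independent Bernoulli entries with means $W_{ij}$. If $X$ has margins $r,c$, the right derivative of $\av{h(W+s(X-W))}$ at $s=0$ is nonpositive. This forces $X_{ij}=W_{ij}$ whenever $W_{ij}\in\{0,1\}$. Summing over the other entries, we get
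\[
\log\mathbb P_W(X)=-n^2H-\sum(X_{ij}-W_{ij})h'(W_{ij})\ge-n^2H .
\]
Hence
\begin{equation}\label{Nupper}
N\le e^{n^2H}\,\mathbb P_W(\text{the margins are }r,c).
\end{equation}
In particular $\log N=n^2H+O(n\log n)$, which proves the claim when $A+B>n^{-1/5}$.

Suppose $A+B\le n^{-1/5}$. All but $o(n)$ of the $r_i,c_j$ are within $n^{-1/20}$ of $\rho$, so the lower bound follows from Stirling's formula. It remains to bound the probability in~\eqref{Nupper} by $(2\pi vn)^{-n}e^{o(n)}$.

Any two rows of $W$ are comparable entrywise. Indeed, if $W_{ij}>W_{i'j}$ and $W_{ij'}<W_{i'j'}$, moving each of these two pairs slightly together, by the same amount, preserves the margins and increases the entropy. The same holds for columns, so we may assume that $W$ is nondecreasing in both indices. Comparability also gives
\[
\av{|W-c|}\le n^{-2}\sum_{i,i'}|r_i-r_{i'}|\le2\sqrt A,\qquad\text{so}\qquad\av{|W-\rho|}\le3n^{-1/10}.
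\]
Let $\eta=n^{-1/40}$. Delete the first and last $\lceil\eta n\rceil$ rows and columns, leaving a $k\times k$ block. Every entry of this block is within $\eta$ of $\rho$ for large $n$. Otherwise a whole corner of $W$ would differ from $\rho$ by more than $\eta$, giving $\av{|W-\rho|}\ge\eta^3$.

Condition on the entries outside the block. A Bernoulli variable of mean $x$ has a characteristic function of modulus at most $e^{-x(1-x)(1-\cos\theta)}$. By Fourier inversion, the probability that the block has any prescribed line sums is at most
\[
\mathbb E\exp\Big(-(v-\eta)\sum_{i,j\le k}(1-\cos(\theta_i+\phi_j))\Big),
\]
where the angles are independent and uniform. Write $|\sum e^{\mathrm i\theta_i}|=k(1-x)$ and $|\sum e^{\mathrm i\phi_j}|=k(1-y)$. The double sum is at least $k^2(x+y-xy)$. The event $\max(x,y)>\eta$ therefore contributes at most $e^{-(v-\eta)\eta k^2}$, which is negligible. Its complement contributes at most $(\mathbb Ee^{-v'k^2x})^2$, where $v'=(v-\eta)(1-\eta)$.

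Among $k^2$ equally spaced angles, the angle $\alpha$ nearest to $\arg\sum e^{\mathrm i\theta_i}$ satisfies $k^2x\ge k\sum_i(1-\cos(\theta_i-\alpha))-1$. Summing over $\alpha$,
\[
\mathbb Ee^{-v'k^2x}\le ek^2\big(\mathbb Ee^{-v'k(1-\cos\theta_1)}\big)^k=ek^2\Big(\frac{1+o(1)}{\sqrt{2\pi vn}}\Big)^k .
\]
Since $(n-k)\log n=o(n)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{interaction}]
Let $P=rc/\rho$ and $Q=(1-r)(1-c)/(1-\rho)$. Then $P$ has margins $r,c$, and
\[
P=\rho+\sqrt v(u+w)+(1-\rho)uw,\qquad P+Q=1+uw .
\]
For the margins of a kernel, $P+Q>0$ almost surely, because an empty row and a full column cannot both occur, nor can a full row and an empty column. Put $W_0=P/(1+uw)\in[0,1]$. Then
\begin{equation}\label{W0}
W_0=P-W_0uw=\rho+\sqrt v(u+w)+O(|uw|).
\end{equation}
Let $\mathrm{KL}(x,y)$ be the relative entropy of Bernoulli laws with means $x,y$. Since $\log P$ and $\log Q$ are sums of functions of one variable,
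\begin{equation}\label{identity}
\begin{split}
D(W)&=\Big\langle W\log\frac WP+(1-W)\log\frac{1-W}Q\Big\rangle\\
&=\av{\mathrm{KL}(W,W_0)}-\av{\log(1+uw)} .
\end{split}
\end{equation}
This is nonnegative because $\av{uw}=0$.

(i) From $\log(1+x)\le x-x^2/2+x^3/3$ we get
\[
-\av{\log(1+uw)}\ge\tfrac12AB-\tfrac13\av{u^3}\av{w^3}.
\]
Let $y=(Bu+Aw)/\sqrt v$. The dual formula for relative entropy and Taylor's theorem give
\begin{align*}
\mathrm{KL}(W,W_0)&\ge yW-\log(1-W_0+W_0e^y)\\
&\ge y(W-W_0)-\tfrac12W_0(1-W_0)y^2-|y|^3 .
\end{align*}
As $W$ and $P$ have the same margins, $\av{yW}=\av{yP}$. The variables $u,w$ are bounded, and their $j$th absolute moments are at most $\eta^j$ for $j\le4$. So~\eqref{W0} yields
\begin{align*}
\av{y(W-W_0)}&=\av{yW_0uw}=AB(A+B)+O(\eta^7),\\
\av{W_0(1-W_0)y^2}&=v\av{y^2}+O(\eta^7)=AB(A+B)+O(\eta^7),
\end{align*}
while $\av{|y|^3}=O(\eta^9)$. Substituting in~\eqref{identity} proves (i).

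(ii) Take $W=P-\rho uw$, which is a kernel with margins $r,c$ when $\eta$ is small. By~\eqref{W0},
\[
W-W_0=(W_0-\rho)uw=\sqrt v(u+w)uw+O(\eta^4).
\]
Hence $\mathrm{KL}(W,W_0)=\frac12(u+w)^2u^2w^2+O(\eta^7)$. Insert this in~\eqref{identity} and expand the logarithm.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{expansion}]
In both parts $A,B=O(\eps)$. Put $y=u^2-A$, $Y=\av{y^2}$, $Y'=\av{(w^2-B)^2}$ and $\kappa=k_3\eps-2k_5A$. Since $\av{u^3}=\av{uy}$,
\begin{equation}\label{third}
|\av{u^3}\av{w^3}|\le\sqrt{ABYY'}\le C\eps(Y+Y').
\end{equation}
Substitute $u^2=A+y$ in~\eqref{taylor}. For $|u|\le\eta\le1$ we obtain
\begin{equation}\label{pointwise}
\lambda(u)=g(A)-\frac6p\kappa^2A+\alpha u+\alpha'y+\kappa uy-\frac p{24}y^2+O\big((\eta+\eps)y^2+\eps^{7/2}\big),
\end{equation}
where $\alpha,\alpha'$ are $O(\eps)$ and do not depend on $u$.

(i) For small $\gamma\in(0,\gamma_0/2)$,
\[
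\kappa uy\le\Big(\frac p{24}-3\gamma\Big)y^2+\frac{\kappa^2(A+y)}{4(p/24-3\gamma)} .
\]
The coefficient of $\kappa^2A$ here is $6/p+O(\gamma)$, and $\kappa^2A=O(\eps^3)$. Choose $\gamma$, then $\eta$, and then $\eps$ small enough. For $|u|\le\eta$ we get
\[
\lambda(u)\le g(A)+\alpha u+\alpha''y-2\gamma y^2+\delta\eps^3/3,
\]
with $\alpha''=O(\eps)$ independent of $u$. The right side is $-2\gamma u^4+O(\eps)$. So by~\eqref{global} the inequality also holds for $|u|>\eta$ when $\eps$ is small. Averaging gives $\av{\lambda(u)}\le g(A)-2\gamma Y+\delta\eps^3/3$. Add the same bound for $w$, and use Proposition~\ref{interaction}(i) and~\eqref{third}.

(ii) Let $R=\av{(y-t(A)u)^2}$. Then $Y\le2R+C\eps^3$ and
\[
\kappa\av{uy}-\frac p{24}Y=\frac6p\kappa^2A-\frac p{24}R .
\]
Averaging~\eqref{pointwise} with $\eta=K\sqrt\eps$ gives $\av{\lambda(u)}\ge g(A)-CR-C\eps^{7/2}$, and likewise for $w$. By Proposition~\ref{interaction}(ii), \eqref{third} and $\av{u^4}=A^2+Y$,
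\[
D(u,w)\le\tfrac12AB(1+A+B)+C\eps(Y+Y')+C\eps^{7/2}.
\]
These bounds prove (ii).
\end{proof}

We turn to the theorems, starting with those for fixed parameters.

\begin{proof}[Proof of Theorem~\ref{uniform}]
(i) Outside $U$, Theorem~\ref{curve} shows that $\lambda\le0$, with equality at $0$ and at no more than one other point. A centered variable supported on these points vanishes. By~\eqref{split} and $D\ge0$, every optimal kernel has $u=w=0$. So $(\delta_\rho,\delta_\rho)$ is the only maximizer of $F$.

Inside $U$, take $W=r$ with values $x_1,x_2$ and mean $\rho$. Then
\begin{equation}\label{onesided}
\mathcal E(W)=\beta\rho^p+\hat f(\rho)>\beta\rho^p+f(\rho)=F(\delta_\rho,\delta_\rho),
\end{equation}
so $(\delta_\rho,\delta_\rho)$ is not in the compact set of maximizers. Apply Proposition~\ref{variational}.

(ii) We use the orthogonal decomposition of $W$, as~\cite{FLW} do in the undirected case:
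\[
\av{r^2}+\av{c^2}=\rho^2+\av{W^2}-\av{(W-r-c+\rho)^2}.
\]
It gives $\mathcal E(W)\le\beta\rho^2+\av{f(W)}\le\beta\rho^2+\hat f(\rho)$, and the bound is attained in~\eqref{onesided}. Equality requires $W=r+c-\rho$ and $W\in\{x_1,x_2\}$ almost surely. A sum of two independent nonconstant variables takes at least three values. So one margin is constant, and the other takes the values $x_1,x_2$ and has variance $vA_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
\emph{Reduction to two-point laws.} At $\eps=0$ the only maximizer of $F$ is $(\delta_\rho,\delta_\rho)$, so all maximizers tend to it as $\eps\to0$. The bracket in~\eqref{EL} then converges in $C^3[0,1]$ to $\sigma(\beta_1+\beta_cpx^{p-1})-x$, where $\beta_1=-f'(\rho)$ is evaluated at $\beta_c$. This limit is nonzero at $0$ and $1$. On $(0,1)$ it is a smooth positive multiple of $f'(x)-f'(\rho)$. Its only zero is therefore $\rho$, and this zero has order three.

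By Rolle's theorem, for small $\eps$ the function $\tilde\ell$ has at most three critical points in $(0,1)$, all tending to $\rho$. Hence it has at most two maximizers. So at a maximizer of $F$, each of $u,w$ takes at most two values, and these tend to $0$ with $\eps$.

\emph{Analyticity.} A centered two-point law of variance $A$ is supported on the roots of $u^2-tu-A$ for a unique $t$. For $A=0$ we take the law $\delta_0$, whatever the value of $t$. The moments satisfy $m_0=1$, $m_1=0$ and $m_{j+2}=tm_{j+1}+Am_j$. So the mean of a convergent power series in $u$ is analytic in $(A,t)$ near $0$. By~\eqref{taylor},
\[
\av{\lambda(u)}=A\,l(A,t,\eps),\qquad l\text{ analytic},\qquad l(0,t,0)=-\frac p{24}t^2+O(t^3).
\]
Describe $w$ by $(B,t')$ in the same way. The kernels on these two-point spaces with the given margins have the form $W=\rho+\sqrt v(u+w)+\kappa uw$. By concavity, $\kappa$ is optimal if $\av{uw\,h'(W)}=0$. This mean is analytic in $(A,t,B,t',\kappa)$ and vanishes when $AB=0$. Its quotient by $AB$ is thus analytic, and at $A=t=B=t'=0$ it equals
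\[
\kappa h''(\rho)+vh'''(\rho)=(1-2\rho-\kappa)/v .
\]
By the implicit function theorem the optimal $\kappa$ is analytic, and so is $D(u,w)$. Since $D$ vanishes when $AB=0$,
\[
\Phi=A\,l(A,t,\eps)+B\,l(B,t',\eps)-AB\,d(A,t,B,t')
\]
with $d$ analytic.

The equations $A^{-1}\partial_t\Phi=B^{-1}\partial_{t'}\Phi=0$ hold at the origin, where their Jacobian in $(t,t')$ is $-p/12$ times the identity. Fix a small $\eta$. For $A,B,\eps$ small enough they have a unique solution in $[-\eta,\eta]^2$, which is analytic and is $O(|A|+|B|+|\eps|)$. When $A,B>0$, the gradient of $\Phi$ in $(t,t')$ points inward on the boundary of the square, so this solution is the maximizer there. It follows that
\[
\widehat G(A,B,\eps)=\max_{|t|,|t'|\le\eta}\Phi\qquad(A,B\ge0)
\]
extends to an analytic function near $0$. It is symmetric in $A,B$ and vanishes at $A=B=0$. Proposition~\ref{expansion} gives $\widehat G(\eps x,\eps y,\eps)=G(\eps x,\eps y)+o(\eps^3)$ for all $x,y>0$. So $G$ is the Taylor polynomial of $\widehat G$ of degree three.

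\emph{The maximizers.} By Proposition~\ref{variational}, the variances $(A,B)$ of a maximizer of $F$ maximize $\widehat G$ on a fixed small square $[0,\eta']^2$. Write $S=A+B$. From $0\le\widehat G\le C\eps S-S^2/C$ we get $S=O(\eps)$. Hence $(A,B)/\eps$ approaches the set of maximizers on $[0,\infty)^2$ of
\begin{equation}\label{G2}
G_2(x,y)=\frac{x+y}2-\frac p{24}(x+y)^2+\frac{p-6}{12}xy .
\end{equation}
This set consists of $(\frac6p,0)$ and $(0,\frac6p)$ if $p<6$, of $(\frac6{p+6},\frac6{p+6})$ if $p>6$, and of the segment $x+y=1$ if $p=6$.

Being symmetric, $\widehat G$ is an analytic function of $S$, $\Pi=AB$ and $\eps$. Fix $S$ at its optimal value. Uniformly for $0\le\Pi\le S^2/4$,
\[
\frac{\partial\widehat G}{\partial\Pi}=\frac{p-6}{12}+O(\eps),\qquad\text{and}\qquad
\frac{\partial\widehat G}{\partial\Pi}=\frac7{150}\eps+o(\eps)\quad\text{if }p=6,
\]
where the second formula uses~\eqref{six} and $S=\eps+o(\eps)$.

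If $p\le5$, we conclude that $AB=0$, say $B=0$. Then $\mathcal E(W)\le\beta\rho^p+\av{f(r)}$. Comparison with~\eqref{onesided} shows that $r\in\{x_1,x_2\}$, which proves (i).

If $p\ge6$, we conclude that $A=B$. Then $t=t'$, by uniqueness of the maximizer in $(t,t')$. Finally $A\mapsto\widehat G(A,A,\eps)$ is strictly concave near $0$, so $F$ has only one maximizer. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{solutions}]
Let $m(s)$ and $V(s)=m'(s)$ be the mean and variance of the density proportional to $z^{-1/2}e^{sz-z^2/2}$ on $(0,\infty)$. The substitution $\xi^2=\sqrt{12/p}\,z$ gives
\[
M(\theta)=\sqrt{12/p}\;m(s),\qquad M'(\theta)=\frac6pV(s),\qquad s=\theta\sqrt{3/p}.
\]
Put $d=s-m$, so that $d'=1-V$. Integrating by parts and then differentiating,
\begin{equation}\label{riccati}
V=\tfrac12+md,\qquad V'=Vd+m(1-V),\qquad V''=2V(1-V)+(d-m)V'.
\end{equation}
Laplace's method gives $d\to0$ as $s\to\infty$. As $s\to-\infty$, Watson's lemma gives $m\to0$ and
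\begin{equation}\label{watson}
V=\tfrac12s^{-2}-\tfrac94s^{-4}+O(s^{-6}),
\end{equation}
an expansion which may be differentiated termwise. In particular $M$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Solutions with $a=b=M(\theta)$ correspond to roots of $\theta+M(\theta)=\tau$, so there is exactly one.

\emph{The shape of $V$.} Suppose $V\le1$ everywhere. Then $d$ is nondecreasing, so $d\le0$, $V\le\frac12$ and $d'\ge\frac12$. This contradicts $d\to0$. At a point where $V=1$ we have $md=\frac12$ and $V'=d>0$. So $V$ crosses the level $1$ exactly once.

Where $V'=0$ we have $V''=2V(1-V)$. Since $V'>0$ near $-\infty$, it follows that $V'>0$ up to the crossing. Beyond it, every critical point is a strict local maximum, so there is at most one. There is one, since otherwise $d\to-\infty$; call it $\bar s$. Thus $V$ increases on $(-\infty,\bar s]$, and then decreases while staying above $1$.

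\emph{The bound $V<7/6$.} We first check that $m(2)>1.7$. At $s=0$ the moments of our density satisfy
\[
\mu_0=1,\qquad\mu_1=\sqrt2\,\Gamma(\tfrac34)/\Gamma(\tfrac14)>0.47,\qquad\mu_{j+2}=(j+\tfrac12)\mu_j .
\]
The sign of $m(2)-1.7$ is that of $\sum_j(j/2-1.7)2^j\mu_j/j!$. The even terms with $j\le16$ sum to more than $-0.51$. The odd terms with $j\le15$ sum to more than $1.09\mu_1>0.51$. All later terms are positive, which proves the claim.

So $d(2)<0.3$. At any $s>2$ with $d=0.3$ we would have $V>1.01$ and $d'<0$. Hence $d<0.3$ on $[2,\infty)$. At $\bar s$, equation~\eqref{riccati} gives $d>0$ and
\[
m^2=\frac{V(V-\frac12)}{V-1}\ge\frac32+\sqrt2>1.7^2,\qquad d^2=\frac{(V-1)(V-\frac12)}V .
\]
If $V(\bar s)\ge7/6$, then $d^2\ge2/21>0.3^2$ and $\bar s=m+d>2$, a contradiction.

\emph{A convexity property.} Let $Q=3V'^2-2VV''$. Positivity of $Q$ says that $m$ has negative Schwarzian derivative, a condition familiar from interval dynamics~\cite{Singer}. From~\eqref{riccati},
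\[
V'''=3V'(1-2V)+(d-m)V'',\qquad Q'=(d-m)Q+V'(6V^2+V'').
\]
At a zero of $Q$ in $(-\infty,\bar s)$ we have $V''\ge0$, and hence $Q'>0$. By~\eqref{watson}, $Q\sim\frac92s^{-8}$ at $-\infty$. So $Q>0$ on $(-\infty,\bar s)$, which means that $V^{-1/2}$ is strictly convex there. Comparing $V^{-1/2}$ with its chord and integrating, we get
\begin{equation}\label{chord}
\sqrt{V(s')V(s)}<\frac1{s-s'}\int_{s'}^sV,\qquad s'<s\le\bar s .
\end{equation}

\emph{Solutions with $a>b$.} Write $a=M(\theta)$ and $b=M(\theta')$, with $\theta>\theta'$. Then~\eqref{system} becomes
\begin{equation}\label{pair}
\theta-M(\theta)=\theta'-M(\theta'),\qquad\tau=\theta+M(\theta').
\end{equation}
If $p\ge7$, then $M'<1$, so the first equation has no solution.

If $p\le6$, there is $\theta_p$ with $M'<1$ to its left and $M'>1$ to its right. It is positive because $V(0)=\frac12-\mu_1^2<\frac13$. The first equation in~\eqref{pair} forces $\theta'<\theta_p<\theta$. For each $\theta>\theta_p$ it has a unique solution $\theta'$, which decreases in $\theta$ and tends to $\theta_p$ as $\theta\downarrow\theta_p$. Along this family,
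\[
\frac{d\tau}{d\theta}=\frac{1-M'(\theta)M'(\theta')}{1-M'(\theta')} .
\]
The mean of $M'$ over $[\theta',\theta]$ is $1$. So~\eqref{chord} gives $M'(\theta)M'(\theta')<1$ as long as $\theta\sqrt{3/p}\le\bar s$. After that point both factors decrease. Hence $\tau$ increases strictly and continuously from $\tau_p$ to $\infty$, which proves (ii).
\end{proof}

In the remaining proofs $\rho=\rho_c$, $2p$ divides $n$, and $\eps\to0$. The variables $\xi_i=n^{1/4}u_i$ and $\xi_j'=n^{1/4}w_j$ lie in $\Delta\mathbb Z$, where $\Delta=n^{-3/4}v^{-1/2}$. Let $\mathcal S$ be a set of pairs $(u,w)$ that come from graphs. By Proposition~\ref{count}, $\mathbb P_n(\mathcal S)=\Xi(\mathcal S)/\Xi$, where
\begin{equation}\label{Xi}
\Xi(\mathcal S)=\Delta^{2n}\sum_{(u,w)\in\mathcal S}\exp\big[n^2\Phi(u,w)+o(n+n^2(A+B)^4)\big],
\end{equation}
$\Xi$ is the sum over all such pairs, and
\begin{equation}\label{ZXi}
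\log Z_n=n^2\big(2\beta\rho^p+h(\rho)\big)+\frac n2\log n-n\log2\pi+\log\Xi .
\end{equation}
We record three facts.

First, let $\bar\eps=|\eps|+n^{-1/2}$ and $M_4=\av{u^4}+\av{w^4}$. By~\eqref{global}, $D\ge0$ and $(A+B)^4\le CM_4$, the exponent in~\eqref{Xi} is at most $n^2(C\bar\eps^2-\gamma_0M_4/2)$. The sum $\Delta\sum_{\xi\in\Delta\mathbb Z}e^{-\gamma_0\xi^4/4}$ is bounded. Hence
\begin{equation}\label{tail}
\Xi(M_4>K\bar\eps^2)\le\exp\big[(C-\gamma_0K/4)n^2\bar\eps^2\big],
\end{equation}
with $C$ independent of $K$. In both proofs we will find that $\log\Xi\ge-Cn^2\bar\eps^2$. We may then restrict to $M_4\le K\bar\eps^2$ for a large fixed $K$.

Second, any two lattice vectors $u,w$ with zero sums and uniformly small entries come from a graph. Indeed, Proposition~\ref{interaction}(ii) provides a fractional matrix with these integer line sums, and the integral flow theorem provides a $0$--$1$ matrix.

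Third, take $n$ independent copies of a symmetric variable supported on at most $n$ consecutive lattice points. Let $Y$ be the sum of the first $n/2$ of them. By the Cauchy--Schwarz inequality,
\begin{equation}\label{zerosum}
\mathbb P(\text{the total is }0)=\sum_y\mathbb P(Y=y)^2\ge n^{-2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{window}]
For $x,y\ge0$ let
\[
J(x)=\sup_\theta\Big(\frac{\theta x}2-L(\theta)\Big),\qquad
\mathcal G(x,y)=\frac\tau2(x+y)-J(x)-J(y)-\frac{xy}2 .
\]
The function $J$ tends to $\infty$ at $0$, is superlinear at $\infty$, and has $J'=M^{-1}/2$. So $\mathcal G$ attains its maximum at an interior point, and such a point solves~\eqref{system}. At the symmetric solution $x=y=M(\theta)$, the second derivative of $\mathcal G$ in the direction $(1,-1)$ is $1-1/M'(\theta)$. This is positive when $p\le6$ and $\tau>\tau_p$. By Theorem~\ref{solutions}, the maximizers are in all cases exactly $(a,b)$ and $(b,a)$, and
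\[
\max\mathcal G=L(\tau-a)+L(\tau-b)+ab/2 .
\]
By~\eqref{taylor} and~\eqref{global}, $\lambda_n(\xi):=n\lambda(n^{-1/4}\xi)$ converges locally uniformly to $\tau\xi^2/2-p\xi^4/24$ and is at most $C\xi^2-\gamma_0\xi^4$. Note that $n^2\av{\lambda(u)}=\sum_i\lambda_n(\xi_i)$.

\emph{Lower bound.} Let $\delta>0$ and $\theta=\tau-b$. Sample the $\xi_i$ independently from $\Delta\mathbb Z\cap[-R,R]$, with weights proportional to the density of $\nu_\theta$. For $R$ large, the event $|\av{\xi^2}-a|>\delta$ is exponentially unlikely. With~\eqref{zerosum}, this gives
\[
\Delta^n\sum\exp\Big(\sum_i\lambda_n(\xi_i)\Big)\ge\exp\Big(n\Big[\frac{(\tau-\theta)a}2+L(\theta)-O(\delta)\Big]\Big).
\]
Here the outer sum is over lattice vectors in $[-R,R]^n$ with zero sum and $|\av{\xi^2}-a|\le\delta$. Do the same for $\xi'$, with $a$ and $b$ exchanged. For these vectors, Proposition~\ref{interaction}(ii) gives $nD\le ab/2+O(\delta)$. Hence $\liminf n^{-1}\log\Xi\ge\max\mathcal G$.

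\emph{Upper bound.} Restrict to $M_4\le K\bar\eps^2$. Then $\sqrt n(A,B)$ stays in a compact set, and Proposition~\ref{interaction}(i) gives $D\ge AB/2-O(n^{-3/2})$. Let $\mathcal S$ be the event that $\sqrt n(A,B)$ is within $\delta$ of $(x,y)$. Fix $\theta,\theta'$. On $\mathcal S$,
\[
\sum_i\lambda_n(\xi_i)=\sum_i\Big(\lambda_n(\xi_i)+\frac{\theta-\tau}2\xi_i^2\Big)+n\Big(\frac{(\tau-\theta)x}2+O(\delta)\Big),
\]
and similarly for $\xi'$. Now drop all constraints, so that the sum factorizes into Riemann sums. By dominated convergence,
\begin{equation}\label{chernoff}
\limsup\frac1n\log\Xi(\mathcal S)\le\frac{(\tau-\theta)x}2+L(\theta)+\frac{(\tau-\theta')y}2+L(\theta')-\frac{xy}2+O(\delta).
\end{equation}
Apart from $O(\delta)$, the infimum of the right side over $\theta,\theta'$ is $\mathcal G(x,y)$. A finite covering shows that $n^{-1}\log\Xi\to\max\mathcal G$ and that $\sqrt n(A,B)$ concentrates at the maximizers. The formula for $\log Z_n$ follows from~\eqref{ZXi}.

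Finally take $(x,y)=(a,b)$, $\theta=\tau-b$ and $\theta'=\tau-a$. Let $\phi$ be bounded and continuous with $\int\phi\,d\nu_\theta=0$. On the event $\av{\phi(\xi)}\ge\delta'$ we may insert the factor $\exp(s\sum_i\phi(\xi_i)-sn\delta')\ge1$, for any $s>0$. The bound~\eqref{chernoff} becomes $\max\mathcal G-s\delta'+O(s^2)+O(\delta)$. Choosing first $s$ and then $\delta$ small shows that the event is negligible. The same applies to $\xi'$ and to the maximizer $(b,a)$, so the empirical laws converge as stated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{beyond}]
Write $\tau=\eps\sqrt n\to\infty$ and
\[
\Psi(A,B)=nG(A,B)-\tfrac12\log(1+\sqrt nA)-\tfrac12\log(1+\sqrt nB).
\]

\emph{Lower bound.} Fix $x_0,y_0\ge0$ and put $(A_0,B_0)=\eps(x_0,y_0)$. We claim that
\begin{equation}\label{lower}
\frac1n\log\Xi\ge\Psi(A_0,B_0)-C-C\sqrt n\,|\nabla G(A_0,B_0)|-o(n\eps^3).
\end{equation}
If $x_0>0$, form a vector from the two roots of $u^2-t(A_0)u-A_0$, in proportions within $1/n$ of those that give mean zero. Center it and round it to the lattice, keeping the sum zero. This moves each entry by $O(1/n)$. If $x_0=0$, take the zero vector.

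Now add any lattice vector with zero sum and entries of size at most
\[
\omega=n^{-1/4}(1+\sqrt nA_0)^{-1/2}.
\]
By~\eqref{zerosum}, the number of vectors $u$ obtained, multiplied by $\Delta^n$, is at least $C^{-n}(1+\sqrt nA_0)^{-n/2}$. Each of them has $|u_i|=O(\sqrt\eps)$.

If $x_0>0$, then $u_i^2-t(A_0)u_i-A_0=O(\sqrt\eps\,\omega)=O(n^{-1/2})$ for every $i$. If $x_0=0$, then $|u_i|\le n^{-1/4}$. In both cases $A=A_0+O(n^{-1/2})$ and
\[
\av{(u^2-t(A)u-A)^2}=O(n^{-1}+\eps^2n^{-1/2})=O(n^{-1})+o(\eps^3).
\]
Construct $w$ in the same way. Then~\eqref{lower} follows from Proposition~\ref{expansion}(ii), from~\eqref{Xi}, and from Taylor's theorem for $G$.

\emph{Upper bound.} By~\eqref{tail} and~\eqref{lower} we may restrict to $M_4\le K\eps^2$. Comparison with an integral gives, uniformly for $0\le A\le1$,
\[
\Delta\sum_{\xi\in\Delta\mathbb Z}e^{-\gamma(\xi^2-\sqrt nA)^2}\le C_\gamma(1+\sqrt nA)^{-1/2}.
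\]
Let $\Xi(A,B)$ be the part of the restricted sum with given values of $A$ and $B$. Proposition~\ref{expansion}(i) shows that for each $\delta>0$ and all large $n$,
\begin{equation}\label{upper}
\frac1n\log\Xi(A,B)\le\Psi(A,B)+2\delta n\eps^3+C_\delta .
\end{equation}
There are at most $(n^3+1)^2$ values of $(A,B)$, so it suffices to compare~\eqref{upper} with~\eqref{lower}.

Divide both bounds by $\tau^2$. We have $\tau^{-2}\Psi(\eps x,\eps y)\to G_2(x,y)$ uniformly on compact sets, and all the error terms vanish. So $(A,B)/\eps$ concentrates at the maximizers of $G_2$, which were listed after~\eqref{G2}. This proves (i) and (ii).

\emph{The case $p=6$.} We may now restrict further to $A+B=\eps(1+o(1))$. Put
\[
x=\frac A{A+B},\qquad\Lambda=\frac7{150}n\eps^3 .
\]
The quadratic part of $g$ is maximal at $\eps$, so $g(A+B)\le g(\eps)+o(\eps^3)$. Since $\delta$ is arbitrary and $\tau\to\infty$, \eqref{six} and~\eqref{upper} give
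\begin{equation}\label{upper6}
\begin{split}
\frac1n\log\Xi(A,B)-ng(\eps)\le{}&\Lambda x(1-x)-\tfrac12\log\big[(1+\tau x)(1+\tau(1-x))\big]\\
&+o(\Lambda+\log\tau).
\end{split}
\end{equation}
On the segment $A_0+B_0=\eps$ we have $\nabla G=O(\eps^2)$, and $\sqrt n\,\eps^2=o(n\eps^3)$. Applying~\eqref{lower} at $(\eps,0)$ and at $(\eps/2,\eps/2)$ therefore gives
\begin{equation}\label{lower6}
\frac1n\log\Xi-ng(\eps)\ge\max\Big(-\frac12\log\tau,\ \frac\Lambda4-\log\tau\Big)-o(\Lambda+\log\tau).
\end{equation}
Fix a small $\eta>0$. The logarithmic term in~\eqref{upper6} is at most $-\frac12\log\tau$ for every $x$. It is at most $-\log\tau+O_\eta(1)$ for $x\in[\eta,1-\eta]$.

Suppose $\limsup\Lambda/\log\tau<2$. Then the first entry in~\eqref{lower6} shows that the range $x\in[\eta,1-\eta]$ is negligible. Hence $\eps^{-1}(A,B)\rightsquigarrow[1,0]$.

Suppose instead that $\liminf\Lambda/\log\tau>2$, and use the second entry. For $x\notin[\eta,1-\eta]$ it exceeds the bound~\eqref{upper6} by at least $(\frac14-\eta)\Lambda-\frac12\log\tau-o(\Lambda)$. This tends to infinity if $\eta$ is small. For $x\in[\eta,1-\eta]$ with $|x-\frac12|\ge\eta$, the excess is at least $\eta^2\Lambda-o(\Lambda)$. Hence $\eps^{-1}(A,B)\rightsquigarrow[\frac12,\frac12]$.

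It remains to express these conditions through $\kappa_n=n\eps^3/\log n$. If $\eps\le n^{-1/3}$, then $\Lambda\le1$ and $\Lambda/\log\tau=o(1)$. If $\eps>n^{-1/3}$, then $\log\tau\ge\frac16\log n$ and $\Lambda/\log\tau\le\frac7{25}\kappa_n$. So $\limsup\kappa_n<50/7$ implies the first condition. On the other hand $\tau=n^{1/6}(\kappa_n\log n)^{1/3}$. For $\kappa_n\ge1$ this gives
\[
\frac{\log\tau}\Lambda=\frac{25}{7\kappa_n}+o(1),
\]
so $\liminf\kappa_n>50/7$ implies the second.
\end{proof}

\end{document}
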